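\documentclass[10pt,a4paper,twoside,notitlepage]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\prob}{\mathscr{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{$N$-person and Mean-Field Games on the Torus with Vanishing Discount:
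the Sharp Threshold for Symmetric Markov Equilibria with Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-person stochastic differential games on the torus in which every player observes all the states. The noise is nondegenerate, the control set is compact and convex, the data are bounded and continuous, and the discount rate $\ell_N$ tends to zero. In every dimension and without monotonicity, we prove that if $N\ell_N\to\infty$, then all limit points of symmetric Markov Nash equilibria, observed on the time scale $1/\ell_N$, are weak equilibria of the ergodic mean field game. The threshold is sharp. If $N\ell_N\to\rho<\infty$ and the Hamiltonian has a Lipschitz gradient in the momentum, the gain from a deviation in the limit is at most of order $1/(1+\rho)$, and explicit smooth games on the circle attain this order for every $\rho\geq0$. For $\rho=0$ we obtain a game with interaction in the drift, and with data independent of $N$, whose ergodic Nash system has a sequence of solutions none of whose limit points is a weak mean field equilibrium.\\

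\n{\bf Key words:} mean field games, closed-loop Nash equilibria, vanishing discount, ergodic Nash system.\\

\n{\bf AMS subject classifications:} 49N80, 91A16, 91A15, 60K35
\end{abstract}

\section{Introduction}\label{sec:intro}

\n We consider $N$ players who move on the torus $\T^d=\R^d/(2\pi\mathbb{Z})^d$ according to
\begin{equation}\label{eq:sde}
dX^i_t=b_N(X^i_t,m_{X_t},\alpha^i_t)\,dt+\sigma\,dW^i_t\,,\qquad m_x:=\frac1N\sum_{j=1}^N\delta_{x^j}\,,\qquad i=1,\ldots,N\,.
\end{equation}
The $W^i$ are independent Brownian motions and the controls $\alpha^i_t$ take values in a set $\A$. Player $i$ observes the whole vector $X_t=(X^1_t,\ldots,X^N_t)$ and minimizes
\begin{equation}\label{eq:cost}
\E\left[\int_0^{\infty}e^{-\ell t}f_N(X^i_t,m_{X_t},\alpha^i_t)\,dt\right].
\end{equation}
We also allow $\ell=0$, in which case~\eqref{eq:cost} is replaced by the long--time average of the running cost. We write $\prob$ for the probability measures on $\T^d$ with the weak topology, and we set
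$$
\nu:=\frac{\sigma\sigma^T}2\,,\qquad\qquad H_N(x,m,p):=\min_{a\in\A}\big\{b_N(x,m,a)\cdot p+f_N(x,m,a)\big\}\,.
$$
The first two conditions below are always in force. The third only improves an error bound.
\begin{description}
\item{\bf (H1)} The matrix $\sigma$ is invertible and $\A$ is a compact convex subset of a Euclidean space.
\item{\bf (H2)} The functions $b_N,f_N$ are continuous on $\T^d\times\prob\times\A$, are bounded by a constant $M$, and converge uniformly to functions $b,f$.
\item{\bf (H3)} The gradient $D_pH_N$ exists and is Lipschitz in $p$, with a constant $L$ independent of $N,x,m$.
\end{description}
For example, {\bf (H3)} holds if $b_N=B_N(x,m)-a$ and $f_N=\frac12a^TRa+F_N(x,m)$ with $R$ symmetric and positive definite.

Suppose that all players use the same feedback, $\alpha^i(x)=\alpha(x^i,m_x)$, and let $b^i(x)$ and $f^i(x)$ be the resulting drift and running cost of player $i$. These feedbacks form a Nash equilibrium when the \emph{Nash system}
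\begin{equation}\label{eq:nash}
\left\{
\begin{array}{l}
\displaystyle\lambda_N+\ell v^i-\sum_{j=1}^N\Big(\Tr(\nu D^2_jv^i)+b^j\cdot D_jv^i\Big)=f^i\\[3mm]
b^i\cdot D_iv^i+f^i=H_N(x^i,m_x,D_iv^i)
\end{array}
\right.
\qquad i=1,\ldots,N
\end{equation}
holds in $(\T^d)^N$. Here $\lambda_N=0$ if $\ell>0$, while $\lambda_N$ is the ergodic cost if $\ell=0$. For large $N$ and small $\ell$ one expects to see the ergodic mean field game of Lasry and Lions~\cite{LL},
\begin{equation}\label{eq:mfg}
\left\{
\begin{array}{l}
\lambda-\Tr(\nu D^2u)=H(x,m,Du)\\[1mm]
-\Tr(\nu D^2m)+\Div\big(m\,b(x,m,a(x))\big)=0\,,\qquad m\in\prob\,,
\end{array}
\right.
\end{equation}
where $H$ is the Hamiltonian of $(b,f)$ and $a(x)$ attains the minimum in $H(x,m,Du(x))$. Without a uniqueness assumption it is natural to allow also random, time--dependent solutions with a stationary law. We call them \emph{weak ergodic equilibria} (Definition~\ref{def:weak}).

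Priuli~\cite{Pr} proved that the limits $\ell\to0$ and $N\to\infty$ commute for linear--quadratic games in which a player feels the others only through their invariant measures. He left open the corresponding study for costs that depend on the actual states of the others. We take up this question for the nonlinear games~\eqref{eq:sde}--\eqref{eq:cost}, with bounded data in place of linear--quadratic ones. We let both parameters vary at once, $\ell=\ell_N\to0$, and find that the answer is governed by the product $N\ell_N$. For symmetric Markov equilibria, observed on the time scale $1/\ell_N$, we prove the following.
\begin{itemize}
\item If $N\ell_N\to\infty$, every limit point is a weak ergodic equilibrium. Only {\bf (H1)}--{\bf (H2)} are needed (Theorem~\ref{thm:main}).
\item If $N\ell_N\to\rho<\infty$ and {\bf (H3)} holds, a representative player gains at most $C/(1+\rho)$ per unit time by deviating from a limit point. For every $\rho\geq0$ there is a smooth game, with data independent of $N$ and with $\ell_N=\rho/N$, in which she gains at least $c/(1+\rho)$ (Theorem~\ref{thm:example}).
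\item For the ergodic Nash system ($\ell=0$) the limit points are weak ergodic equilibria whenever $\osc v^i=o(N)$, and this can fail when $\osc v^i$ is of order $N$.
\end{itemize}
The positive statements also hold for horizons $T_N\to\infty$ with zero terminal cost, with $1/T_N$ in place of $\ell_N$ (Theorem~\ref{thm:horizon}). Thus the mean field description is valid on all long time scales $o(N)$, and in general it is not valid on the scale $N$.

The threshold comes from the splitting $D_iv^i=D_i(v^i-v^j)+D_iv^j$. The last term is the influence of player $i$ on the cost of another player, and an energy estimate bounds its mean square by $C/(N\ell)$. The difficulty lies in the first term. The obvious bound on $v^i-v^j$ is of order $1/\ell$, which leaves room for lasting individual rewards and punishments, and no regularity of the feedbacks is available uniformly in $N$. Our main tool is an entropy inequality (Lemma~\ref{lem:forget}). It shows that the noise erases the identities of a positive fraction of the players faster than bounded controls can record them in the configuration. It follows that $v^i-v^j$ is bounded in probability, however small $\ell$ is.

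Mean field games were introduced in~\cite{LL,HMC}. For ergodic costs, convergence is classical when each player observes only her own state~\cite{LL,Fe,BP}. For closed--loop equilibria on a fixed horizon, it was proved by Cardaliaguet, Delarue, Lasry and Lions~\cite{CDLL} under monotonicity, and by Lacker~\cite{La} in general, with weak equilibria as limits. Cardaliaguet and Rainer~\cite{CR} showed that it fails for ergodic games played with memory strategies, and pointed out that the Markov case was open. Recent long--time results assume displacement monotonicity: see~\cite{Re} for linear--quadratic Nash systems and~\cite{TZ,CZ} for open--loop equilibria. Section~\ref{sec:compare} compares our results with these works and with the theory of repeated games.

Section~\ref{sec:prelim} contains the definitions. The convergence theorem is stated in section~\ref{sec:discounted} and its sharpness in section~\ref{sec:singular}. The proofs are in section~\ref{sec:proofs}, and section~\ref{sec:conclusion} treats finite horizons and lists open problems.

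\section{Notations and preliminaries}\label{sec:prelim}

We write $\langle\varphi,m\rangle=\int\varphi\,dm$. The letters $c,C$ denote positive constants that depend only on $d,\sigma,M$, and on $L$ when {\bf (H3)} is used. Any further dependence is shown by subscripts.

\subsection{Diffusions with bounded drift}

A stochastic differential equation on a torus with constant nondegenerate noise and bounded measurable drift has a unique weak solution. It\^o's formula applies to it for functions that belong to $W^{2,p}$ for all $p<\infty$, see~\cite{Kr}. We also use the following consequence of Aronson's Gaussian bounds~\cite{Ar} and of the Chapman--Kolmogorov equation.

\begin{prop}\label{prop:aronson}
Let $B(t,x)$ be measurable with $|B|\leq M$. The solution of $dY_t=B(t,Y_t)dt+\sigma dW_t$ on $\T^d$ has a transition density $p(r,x;s,y)$ for $r<s$, and $c\leq p(r,x;s,y)\leq C$ whenever $s-r\geq1/2$.
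\end{prop}

\subsection{Symmetric Markov equilibria}

For a permutation $\varsigma$ and $x\in(\T^d)^N$, let $x\circ\varsigma$ have coordinates $x^{\varsigma(j)}$. A family of functions $(h^i)$ is \emph{equivariant} under a group of permutations if $h^i(x\circ\varsigma)=h^{\varsigma(i)}(x)$ for all $\varsigma$ in the group.

\begin{defn}
A \emph{symmetric Markov equilibrium} is a Borel map $\alpha\colon\T^d\times\prob\to\A$ such that~\eqref{eq:nash} holds almost everywhere, with functions $v^i$ that belong to $W^{2,p}$ for all $p<\infty$.
\end{defn}

\n This is the usual dynamic programming form of the Nash property, from every initial position, of the feedbacks $\alpha^i(x)=\alpha(x^i,m_x)$; see~\cite{BG,ABG}. No regularity of $\alpha$ is required. The first line of~\eqref{eq:nash} determines $v^i$, up to an additive constant if $\ell=0$. In that case we give all the $v^i$ the same mean. The family $(v^i)$ is then equivariant. We set
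$$
\LL u:=\sum_j\Big(\Tr(\nu D_j^2u)+b^j\cdot D_ju\Big)\,,\qquad\qquad \Gamma(u):=\sum_j D_ju\cdot\nu D_ju\,,
$$
so that $\LL\phi(u)=\phi'(u)\LL u+\phi''(u)\Gamma(u)$. The normalized cost $\lambda_N+\ell v^i$ is an average of $f^i$. Hence
\begin{equation}\label{eq:bounds}
|\lambda_N+\ell v^i|\leq M\,,\qquad\qquad|\LL v^i|\leq2M\,.
\end{equation}

Fix an initial position $x_N\in(\T^d)^N$, and let $\Pi^0_N$ be the law of $x_N\circ\varsigma$ for a uniformly distributed permutation $\varsigma$. This relabelling does not affect empirical measures. Let $P_t$ be the semigroup of $\LL$. For $\ell>0$ we define
$$
\Pi_N:=\ell\int_0^\infty e^{-\ell t}\,\Pi_N^0P_t\,dt\,.
$$
This is the law of the state at an independent exponential time with mean $1/\ell$, so it weights time exactly as the cost~\eqref{eq:cost} does. For $\ell=0$ we let $\Pi_N$ be the invariant measure of $\LL$. In both cases $\Pi_N$ is exchangeable and absolutely continuous, and
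\begin{equation}\label{eq:occupation}
\int\LL u\,d\Pi_N=\ell\int u\,d\Pi_N-\ell\int u\,d\Pi_N^0\,,\qquad\qquad \Pi_NP_t\leq e^{\ell t}\,\Pi_N\,.
\end{equation}
\emph{From now on $X$ denotes the equilibrium process with initial law $\Pi_N$.} We study
$$
m^N_t:=m_{X_t}\,,\qquad\qquad\Lambda^N:=\frac1N\sum_{i=1}^N\delta_{(X^i_t,\alpha^i(X_t))}(dx,da)\,dt\,.
$$
The measure $\Lambda^N$ belongs to the set $\mathcal M$ of measures on $[0,\infty)\times\T^d\times\A$ whose time marginal is at most $dt$. With the vague topology, $\mathcal M$ is compact and metrizable. The restriction $\Lambda^{[t]}$ of $\Lambda\in\mathcal M$ to the times in $[0,t]$ depends continuously on $(t,\Lambda)$. A \emph{limit point} of a sequence of equilibria is a limit in law of a subsequence of $(m^N,\Lambda^N)$ in $C([0,\infty);\prob)\times\mathcal M$. Throughout, $N$ may range over any infinite set of integers.

\subsection{Weak equilibria of the ergodic mean field game}

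\begin{defn}
A \emph{stationary flow} is a random pair $(m,\Lambda)\in C([0,\infty);\prob)\times\mathcal M$ whose law is invariant under time shifts and for which, almost surely, $\Lambda=\Lambda_t(dx,da)\,dt$, the first marginal of $\Lambda_t$ is $m_t$, and
\begin{equation}\label{eq:kfp}
\langle\varphi,m_t-m_0\rangle=\int_0^t\!\!\int\Big(\Tr(\nu D^2\varphi)+b(x,m_r,a)\cdot D\varphi\Big)\,d\Lambda_r\,dr
\end{equation}
for all $t\geq0$ and $\varphi\in C^2(\T^d)$. Its \emph{cost} is $\lambda:=\E\int_0^1\!\int f(x,m_t,a)\,d\Lambda_t\,dt$.
\end{defn}

A \emph{deviation} is a Borel map $\beta\colon[0,\infty)\times\T^d\times\mathcal M\to\A$. It defines the feedback $\beta_t(x):=\beta(t,x,\Lambda^{[t]})$ of a representative player, who observes the past of the population and has no influence on it. For each realization of $(m,\Lambda)$, let $\mu^\beta_t$ be the law at time $t$ of the solution of
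$$
dY_t=b(Y_t,m_t,\beta_t(Y_t))\,dt+\sigma\,dW_t\,,\qquad Y_0\sim m_0\,.
$$
The cost of the deviation up to time $T$ is
$$
J_T(\beta):=\E\int_0^T\!\!\int f(x,m_t,\beta_t(x))\,d\mu_t^\beta(x)\,dt\,.
$$

\begin{defn}\label{def:weak}
The \emph{gap} of a stationary flow is
$$
\G:=\limsup_{T\to\infty}\ \sup_\beta\Big(\lambda-\frac{J_T(\beta)}T\Big)^+\in[0,2M]\,.
$$
A \emph{weak ergodic equilibrium} is a stationary flow with $\G=0$.
\end{defn}

\n This is a long--time--average version of the weak equilibria of~\cite{La}. Solutions of~\eqref{eq:mfg} give weak ergodic equilibria that are deterministic and constant in time.

\section{Discounted problems}\label{sec:discounted}

In this section $\ell_N\geq0$ tends to zero. For each $N$ we take any symmetric Markov equilibrium with discount $\ell_N$, with value functions $v^i_N$, and any initial position $x_N$. We put
$$
\kappa:=\limsup_{N\to\infty}\frac{\osc v^1_N}N\in[0,\infty]\,.
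$$
By~\eqref{eq:bounds} we have $\ell_N\osc v^1_N\leq2M$. Hence $\kappa\leq2M/\rho$ if $N\ell_N\to\rho\in(0,\infty]$.

\begin{thm}\label{thm:main}
Under {\bf (H1)}--{\bf (H2)} the following statements are true.
\begin{description}
\item{\it (a)}~{\bf [Compactness]} The laws of $(m^N,\Lambda^N)$ are tight and every limit point is a stationary flow. If $\lambda$ is its cost, then along the corresponding subsequence
$$
\frac1N\sum_{i=1}^N\big|\lambda_N+\ell_Nv^i_N(x_N)-\lambda\big|\longrightarrow0\,.
$$
\item{\it (b)}~{\bf [Mean field limit]} If $N\ell_N\to\infty$, or more generally if $\kappa=0$, every limit point is a weak ergodic equilibrium. In fact $J_T(\beta)\geq\lambda T-C$ for all $T$ and all deviations $\beta$.
\item{\it (c)}~{\bf [Error bound]} Every limit point satisfies $\G\leq C\sqrt\kappa$, and $\G\leq C\kappa$ if {\bf (H3)} holds. In particular, if $N\ell_N\to\rho<\infty$ and {\bf (H3)} holds, then $\G\leq C/(1+\rho)$.
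\end{description}
\end{thm}

\n The proof is given in section~\ref{sec:proofs}. It rests on the following estimate for the Nash system, which requires no lower bound on $\ell_N$.

\begin{prop}\label{prop:tails}
Under {\bf (H1)}--{\bf (H2)}, for every $K>0$,
$$
\limsup_{N\to\infty}\ \Pi_N\big(|v^1_N-v^2_N|>K\big)\leq CK^{-2}\,.
$$
\end{prop}

For monotone couplings the limit can be identified, and no master equation is needed.

\begin{cor}\label{cor:monotone}
Assume {\bf (H1)}--{\bf (H2)} with $b=b(x,a)$ and $f=f_0(x,a)+F(x,m)$, where
$$
\langle F(\cdot,m)-F(\cdot,m'),m-m'\rangle\geq0\qquad\mbox{for all }m,m'\in\prob\,.
$$
Suppose that~\eqref{eq:mfg} has a solution $(\bar u,\bar m,\bar\lambda)$ with $\bar u\in C^2$, and that for each $x$ the minimum in $H(x,\bar m,D\bar u(x))$ is attained at a single point $\bar a(x)$. If $N\ell_N\to\infty$, then $m^N$ converges in probability to the constant flow $\bar m$, and $\frac1N\sum_i|\ell_Nv^i_N(x_N)-\bar\lambda|\to0$.
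\end{cor}

\section{Singular limits}\label{sec:singular}

We now turn to the regime in which $N\ell_N$ stays bounded. In the next theorem $d=1$, $\sigma=\sqrt2$, $\A=[-8,8]$, and all players start at $\pi/2$. For $|z|\leq1/2$ we let $\mathfrak m_z\in\prob$ be the measure with density proportional to $(1-z\cos x)^{-3/2}$.

\begin{thm}\label{thm:example}
There are absolute constants $M,c>0$ such that, for every $\rho\in[0,\infty)$, the following holds.
\begin{description}
\item{\it (a)}~{\bf [Data independent of $N$]} There are data bounded by $M$, of the form
$$
b(x,m,a)=b_0(x,m)-a\,,\qquad\qquad f(x,m,a)=\frac{a^2}2+F(x,m)\,,
$$
where $b_0,F$ are smooth functions of $x$ and of four trigonometric moments of $m$, with this property. For every $N\geq2$ the game with discount $\rho/N$ has a smooth symmetric Markov equilibrium, and every limit point of these equilibria satisfies
\begin{equation}\label{eq:lower}
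\G\geq\frac c{1+\rho}\,,\qquad\qquad m_t=\mathfrak m_\xi\quad\mbox{for all }t\,,
\end{equation}
for a random variable $\xi$ with a bounded density on $[-1/2,1/2]$.
\item{\it (b)}~{\bf [Separated Hamiltonian]} The same conclusion holds, for large $N$, for data $b_N=-a$ and $f_N=a^2/2+F_N(x,m)$, where the $F_N$ are smooth and converge uniformly at rate $1/N$.
\end{description}
In both cases the discount $\rho/N$ can be replaced by any $\ell_N\geq0$ with $N\ell_N\to\rho$, after a change of the running costs that tends to zero uniformly.
\end{thm}

\n These games satisfy {\bf (H3)} with $L=1$, so the order $1/(1+\rho)$ in Theorem~\ref{thm:main}{\it (c)} is optimal. For $\rho=0$ the equilibria solve the ergodic Nash system, and $\osc v^i_N$ is of order $N$. If $N\ell_N$ does not tend to infinity, Theorem~\ref{thm:example} applies along a subsequence. Together with Theorem~\ref{thm:main}{\it (b)} this gives an exact criterion.

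\begin{cor}
Let $\ell_N\geq0$ tend to zero. The following are equivalent.
\begin{description}
\item{\it (i)} $N\ell_N\to\infty$.
\item{\it (ii)} For all data satisfying {\bf (H1)}--{\bf (H2)} and all initial positions, every limit point of symmetric Markov equilibria with discount $\ell_N$ is a weak ergodic equilibrium.
\end{description}
\end{cor}

\begin{rem}
In Theorem~\ref{thm:example} the limiting dynamics conserves a statistic $z(m)$ on a range of its values. With $N$ players, $z$ diffuses on the time scale $N$. One player moves $z$ by an amount of order $1/N$, but the effect lasts for a time of order $N$. She therefore pays a control cost of order one in order to steer $z$, which a mean field player would never do. The slow diffusion also makes the limit random, although there is no common noise.
\end{rem}

\section{Technical proofs}\label{sec:proofs}

Player $1$ serves as a reference. We write $\av_i:=\frac1{N-1}\sum_{i=2}^N$ for the average over the other players. The first lemma does not involve the Nash property.

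\begin{lem}\label{lem:forget}
On a filtered probability space let $dX^i_t=b^i_t\,dt+\sigma\,dW^i_t$ in $\T^d$, $1\leq i\leq N$. For $i\geq2$ let
\begin{equation}\label{eq:weights}
d\zeta^i_t=\zeta^i_t\,\sigma^{-1}(\tilde b^i_t-b^i_t)\cdot dW^i_t\,.
\end{equation}
Assume that $b^i,\tilde b^i$ are progressively measurable and bounded by $M$, and that $X_0$ and $\zeta^i_0\in[0,1]$ are $\mathcal F_0$--measurable. Let $h^2,\ldots,h^N\colon(\T^d)^N\to[0,1]$ be Borel and equivariant under the permutations of $\{2,\ldots,N\}$. Put $\bar\zeta_0=\av_i\zeta^i_0$ and $\bar h=\av_ih^i$. Then, for every $t\geq1$,
$$
c\,\E\big[\bar\zeta_0\,\bar h(X_t)\big]-\ve_N(t)\ \leq\ \E\big[\av_i\zeta^i_t\,h^i(X_t)\big]\ \leq\ C\,\E\big[\bar\zeta_0\,\bar h(X_t)\big]+\ve_N(t)\,.
$$
The constants $c,C$ do not depend on $t$. The error $\ve_N(t)$ depends only on $N,t,d,\sigma,M$ and tends to zero as $N\to\infty$.
\end{lem}

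\n{\bf Proof.} Divide $\T^d$ into cubes $I$ of side $\delta\leq1/2$, and set $s:=t-\delta\geq1/2$. By~\eqref{eq:weights},
\begin{equation}\label{eq:moments}
\E\sup_{r\leq t}(\zeta^i_r)^4\leq C_t\,,\qquad\qquad\E|\zeta^i_t-\zeta^i_s|\leq C_t\sqrt\delta\,.
\end{equation}

\n{\it Step 1. The weight of a cube.} Let $A_I:=\av_i\zeta^i_s\one_I(X^i_s)$ and $n_I:=\av_i\one_I(X^i_s)$. Choose smooth functions $0\leq\chi_-\leq\one_I\leq\chi_+\leq1$ with $\int\chi_-\geq\delta^d/2$ and $\int\chi_+\leq2\delta^d$. Let $\varphi_\pm$ be the classical solutions of
$$
\partial_r\varphi_\pm+\Tr(\nu D^2\varphi_\pm)\pm M|D\varphi_\pm|=0\quad\mbox{on }[0,s]\times\T^d\,,\qquad\varphi_\pm(s,\cdot)=\chi_\pm\,.
$$
They solve linear equations with drifts bounded by $M$. Proposition~\ref{prop:aronson} thus gives $\varphi_-(0,\cdot)\geq c\delta^d$ and $\varphi_+(0,\cdot)\leq C\delta^d$.

The drift of $\zeta^i_r\varphi_\pm(r,X^i_r)$ is $\zeta^i_r(\tilde b^i_r\cdot D\varphi_\pm\mp M|D\varphi_\pm|)$. It is nonpositive for $\varphi_+$ and nonnegative for $\varphi_-$. The martingale parts are orthogonal for different $i$, so their average has $L^2$ norm at most $C_{t,\delta}N^{-1/2}$. Hence $A_I$ lies between $c\delta^d\bar\zeta_0$ and $C\delta^d\bar\zeta_0$, up to an error of that size. The case $\zeta^i\equiv1$ gives the same bounds for $n_I$, with $1$ in place of $\bar\zeta_0$. Therefore
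\begin{equation}\label{eq:cubes}
c\,\bar\zeta_0\,n_I-e_I\leq A_I\leq C\,\bar\zeta_0\,n_I+e_I\,,\qquad e_I\geq0\,,\quad\E e_I\leq C_{t,\delta}N^{-1/2}\,.
\end{equation}

\n{\it Step 2. Exchanging players within a cube.} We argue conditionally on $\mathcal F_s$. Let $y^i$ be the center of the cube that contains $X^i_s$, and let $\mathsf R$ be the law on $(\T^d)^N$ of $(y^i+\sigma(W^i_t-W^i_s))_{1\leq i\leq N}$. The process
$$
X^i_{s+r}+(1-r/\delta)(y^i-X^i_s)\,,\qquad 0\leq r\leq\delta\,,
$$
starts at $y^i$, ends at $X^i_t$, and has drift bounded by $M+\sqrt d$. By Girsanov's theorem, the relative entropy of the conditional law of $X_t$ with respect to $\mathsf R$ is at most $CN\delta$.

For $i\geq2$ with $X^i_s\in I$ put $a_i:=\zeta^i_s-A_I/n_I$. These numbers sum to zero in each cube, and $\sum a_i^2\leq\sum(\zeta^i_s)^2$. Let $S(x):=\sum_{i\geq2}a_ih^i(x)$. Let $\varsigma$ be uniformly distributed among the permutations of $\{2,\ldots,N\}$ that only exchange players of the same cube. For fixed $x$, the variable
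$$
S(x\circ\varsigma)=\sum_{i\geq2}a_i\,h^{\varsigma(i)}(x)
$$
has mean zero. Following the martingale argument of Maurey~\cite{Ma}, reveal the values $\varsigma(i)$ in order of decreasing $|a_i|$. Two possible values of $\varsigma(i)$ are coupled by a transposition with a later index $j$, which changes the sum by at most $|a_i-a_j|\leq2|a_i|$. So the corresponding martingale increment ranges in an interval of length $2|a_i|$. Since $\mathsf R$ is invariant under these permutations, Hoeffding's lemma yields
$$
\int e^{\theta S}\,d\mathsf R\leq\exp\Big(\frac{\theta^2}2\sum_{i\geq2}a_i^2\Big)\qquad\mbox{for all }\theta\in\R\,.
$$
The entropy inequality now gives $\theta\,\E[S(X_t)|\mathcal F_s]\leq CN\delta+\frac{\theta^2}2\sum a_i^2$. We optimize in $\theta$, take expectations and use~\eqref{eq:moments} to get
\begin{equation}\label{eq:shuffle}
|\E S(X_t)|\leq C_tN\sqrt\delta\,.
\end{equation}

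\n{\it Step 3.} Let $h_I\in[0,1]$ be the mean of $h^i(X_t)$ over the $i\geq2$ with $X^i_s\in I$, and $h_I=0$ if there are none. Then
$$
\av_i\zeta^i_s\,h^i(X_t)=\frac{S(X_t)}{N-1}+\sum_IA_Ih_I\,,\qquad\qquad\bar h(X_t)=\sum_In_Ih_I\,.
$$
By~\eqref{eq:moments}--\eqref{eq:shuffle}, both inequalities of the lemma hold with error $C_t\sqrt\delta+C_{t,\delta}N^{-1/2}$. We let $\ve_N(t)$ be the infimum of this quantity over $\delta$.~~$\diamond$

\medskip

In the next two proofs we omit the index $N$ from $\ell,v^i,\Pi,\Pi^0$, and we assume $\ell\leq1$. We set
$$
w^i:=v^i-v^1\,,\qquad\qquad q_N(K):=\Pi(|w^2|>K)\,.
$$
The family $(w^i)_{i\geq2}$ is equivariant under the permutations of $\{2,\ldots,N\}$. By~\eqref{eq:bounds}, $|\ell w^i|\leq2M$ and $|\LL w^i|\leq4M$.

\medskip

\n{\bf Proof of Proposition~\ref{prop:tails}.} {\it Step 1. A local energy estimate.} Let $\phi(0)=\phi'(0)=0$ and $\phi''(y)=\one_{\{K<|y|<2K\}}$. This function vanishes on $[-K,K]$, and it satisfies $|\phi'|\leq K$ and $K(|y|-2K)^+\leq\phi(y)\leq K|y|$. Formula~\eqref{eq:occupation} with $u=\phi(w^i)$ gives
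$$
\int\phi''(w^i)\Gamma(w^i)\,d\Pi+\ell\int\phi(w^i)\,d\Pi^0=\int\big(\ell\phi(w^i)-\phi'(w^i)\LL w^i\big)\,d\Pi\leq6MK\,q_N(K)\,.
$$
Consequently
\begin{equation}\label{eq:local}
\int_{\{K<|w^i|<2K\}}\Gamma(w^i)\,d\Pi\leq6MK\,q_N(K)\,,\qquad\ell\int|w^i|\,d\Pi^0\leq2\ell K+6M\,q_N(K)\,.
\end{equation}

\n{\it Step 2. Crossings are rare.} Let $g\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,K]$ and to $1$ on $[2K,\infty)$, with $|g'|\leq C/K$ and $|g''|\leq C/K^2$. Put $G^i_t:=g(w^i(X_t))$. By It\^o's formula, \eqref{eq:occupation} and~\eqref{eq:local},
$$
\E(G^i_1-G^i_0)^2=2\,\E\int_0^1\Big((G^i_t-G^i_0)\,\LL g(w^i)(X_t)+\Gamma(g(w^i))(X_t)\Big)dt\leq\frac CK\,q_N(K)\,.
$$
Apply Lemma~\ref{lem:forget} at $t=1$, with $\tilde b^i=b^i$, $\zeta^i=\one_{\{w^i(X_0)\geq2K\}}$ and $h^i=(1-g(w^i))^2$. We have
$$
\zeta^ih^i(X_1)\leq(G^i_1-G^i_0)^2\,,\qquad\qquad h^i(X_1)\geq\frac12\one_{\{w^i(X_0)\leq0\}}-(G^i_1-G^i_0)^2\,.
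$$
The lower bound in the lemma therefore gives, as $N\to\infty$,
\begin{equation}\label{eq:triple}
\int\big(\av_i\one_{\{v^i\geq v^1+2K\}}\big)\big(\av_j\one_{\{v^j\leq v^1\}}\big)\,d\Pi\leq\frac CK\,q_N(K)+o(1)\,.
\end{equation}

\n{\it Step 3. Iteration.} Let $\eta:=\frac1N\sum_{i=1}^N\delta_{v^i(X_0)}$, and let $y_*$ be its smallest median. By exchangeability, the left side of~\eqref{eq:triple} equals
$$
\E\,\eta^{\otimes3}\{y_2\geq y_1+2K,\ y_3\leq y_1\}+O(1/N)\,.
$$
Since $\eta^{\otimes2}\{y_3\leq y_1\leq y_*\}\geq1/8$, we obtain
$$
\E\,\eta\big([y_*+2K,\infty)\big)\leq\frac CK\,q_N(K)+o(1)\,.
$$
The same argument for the functions $-v^i$ bounds $\E\,\eta((-\infty,y_*-2K])$. If two numbers differ by more than $4K$, one of them is at distance more than $2K$ from $y_*$. Hence
$$
q_N(4K)\leq\frac CK\,q_N(K)+o(1)\qquad\mbox{for every }K>0\,.
$$
Two applications of this inequality, together with $q_N\leq1$, complete the proof.~~$\diamond$

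\medskip

\n{\bf Proof of Theorem~\ref{thm:main}.} {\it Step 1. Proof of (a).} By It\^o's formula, $(m^N,\Lambda^N)$ satisfies~\eqref{eq:kfp} with $b_N$ in place of $b$, up to a martingale with quadratic variation at most $C_\varphi t/N$. This gives tightness, and {\bf (H2)} allows us to pass to the limit in~\eqref{eq:kfp}. By~\eqref{eq:occupation}, $\Pi P_t-\Pi$ tends to zero in total variation, locally uniformly in $t$. So every limit point is a stationary flow, and $\int f^1d\Pi\to\lambda$ along the subsequence.

Formula~\eqref{eq:occupation} with $u=v^1$ gives
$$
\frac1N\sum_{i=1}^N\big(\lambda_N+\ell v^i(x_N)\big)=\int f^1\,d\Pi\,.
$$
Moreover, the second inequality in~\eqref{eq:local} and Proposition~\ref{prop:tails} show that $N^{-2}\sum_{i,j}\ell\,|v^i(x_N)-v^j(x_N)|\to0$. This proves {\it (a)}.

From now on we work along a subsequence that converges to $(m,\Lambda)$. Set $\hat\kappa:=\sqrt\kappa$ in general, and $\hat\kappa:=\kappa$ when {\bf (H3)} is used. Statements {\it (b)} and {\it (c)} will follow from
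\begin{equation}\label{eq:goal}
\lambda T-J_T(\beta)\leq C+C\hat\kappa T\qquad\mbox{for all }T\mbox{ and }\beta\,.
\end{equation}
The left side is at most $2MT$, so we may assume $T\geq1$ and $\kappa<1$.

\smallskip

\n{\it Step 2. The influence of one player.} Formula~\eqref{eq:occupation} with $u=(v^1-\min v^1)^2$ gives
$$
2\int\Gamma(v^1)\,d\Pi\leq\ell(\osc v^1)^2+4M\osc v^1\leq6M\osc v^1\,.
$$
By symmetry, $\int|D_iv^1|^2d\Pi\leq C\osc v^1/(N-1)$ for each $i\geq2$. Define
$$
\omega^i:=2M|D_iv^1|\quad\mbox{in general,}\qquad\omega^i:=\min\Big\{2M|D_iv^1|,\ \frac L2|D_iv^1|^2\Big\}\quad\mbox{under {\bf (H3)}.}
$$
This family is equivariant under the permutations of $\{2,\ldots,N\}$, and
\begin{equation}\label{eq:omega}
\limsup_N\int\omega^i\,d\Pi\leq C\hat\kappa\,,\qquad\qquad\limsup_N\int(\omega^i)^2\,d\Pi\leq C\,.
\end{equation}

The function $H_N$ is $M$--Lipschitz in $p$. Under {\bf (H3)} we also have $b^i=D_pH_N(x^i,m_x,D_iv^i)$. In both cases the second line of~\eqref{eq:nash} gives, almost everywhere,
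\begin{align}
H_N(x^i,m_x,D_iw^i)&\geq H_N(x^i,m_x,D_iv^i)-b^i\cdot D_iv^1-\omega^i\nonumber\\
&=b^i\cdot D_iw^i+f^i-\omega^i\,.\label{eq:regret}
\end{align}

\n{\it Step 3. A deviation in the $N$--person game.} Let $\beta$ be continuous. For $i\geq2$, let $\tilde b^i_t$ and $\tilde f^i_t$ be the values of $b_N$ and $f_N$ at
$$
\big(X^i_t,\ m^N_t,\ \beta(t,X^i_t,(\Lambda^N)^{[t]})\big)\,.
$$
Let $\zeta^i$ solve~\eqref{eq:weights} with $\zeta^i_0=1$, and let $\E^i$ denote expectation under $\QQ^i:=\zeta^i_T\,\PP$. Under $\QQ^i$, player $i$ has drift $\tilde b^i$ and the others keep their feedbacks. Since $\LL w^i=\ell w^i-f^i+f^1$, inequality~\eqref{eq:regret} shows that the drift of $w^i_t:=w^i(X_t)$ under $\QQ^i$ satisfies
\begin{equation}\label{eq:drift}
\LL w^i+(\tilde b^i-b^i)\cdot D_iw^i\geq\ell w^i+f^1-\tilde f^i-\omega^i\,.
\end{equation}

Fix $K>1$. Let $\phi$ now be a smooth odd function with $\phi(y)=y$ for $|y|\leq K$, $\phi'(y)=0$ for $|y|\geq2K$, $0\leq\phi'\leq1$ and $|\phi''|\leq C/K$. Let $\tau:=T\wedge\inf\{t:\zeta^i_t\geq K\}$. By exchangeability, $\E^i\phi(w^i_0)=0$. It\^o's formula and~\eqref{eq:drift} therefore give
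\begin{align*}
\E^i\int_0^\tau(f^1-\tilde f^i)\,dt\leq\ &\E^i\phi(w^i_\tau)+\E^i\int_0^T\omega^i\,dt+2\ell KT\\
&+\E^i\int_0^\tau\Big(2M\one_{\{|w^i|>K\}}+|\phi''(w^i)|\,\Gamma(w^i)\Big)\,dt\,.
\end{align*}
On $\mathcal F_\tau$ we have $\QQ^i\leq K\PP$. By~\eqref{eq:occupation} and~\eqref{eq:local}, the last term is thus at most $C_TKq_N(K)$. Next, $\QQ^i(\tau<T)\leq C_TK^{-2}$ by~\eqref{eq:moments}, and $|\phi|\leq2K$. So we may replace $\tau$ by $T$ in the remaining terms, with an error $C_T/K$. We obtain
\begin{align}
\E^i\int_0^T(f^1-\tilde f^i)\,dt\leq\ &\E\big[\zeta^i_T|\phi(w^i_T)|\big]+\int_0^T\E\big[\zeta^i_t\,\omega^i(X_t)\big]\,dt\nonumber\\
&+C_T\big(K^{-1}+Kq_N(K)+\ell K\big)\,.\label{eq:one}
\end{align}

\n{\it Step 4. Averaging over the deviating player.} We use the upper bound in Lemma~\ref{lem:forget}, whose constant does not depend on time. With $h^i=|\phi(w^i)|/(2K)$ it gives
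\begin{align*}
\limsup_N\ \av_i\E\big[\zeta^i_T|\phi(w^i_T)|\big]&\leq C\limsup_N\int\min\{|w^2|,2K\}\,d\Pi\\
&\leq C\int_0^\infty\min\{1,Cy^{-2}\}\,dy\leq C\,,
\end{align*}
by~\eqref{eq:occupation} and Proposition~\ref{prop:tails}.

For $t\in[1,T]$ take $h^i=\min\{\omega^i,K\}/K$. The lemma and~\eqref{eq:omega} give
$$
\limsup_N\ \av_i\E\big[\zeta^i_t\min\{\omega^i(X_t),K\}\big]\leq C\hat\kappa\,.
$$
These expectations are bounded by $K$, so Fatou's lemma lets us integrate the estimate in $t$. For the rest of $\omega^i$, the inequalities of H\"older and Chebyshev give, for large $N$,
$$
\E\big[\zeta^i_t(\omega^i(X_t)-K)^+\big]\leq\|\zeta^i_t\|_{L^4}\,\|\omega^i(X_t)\|_{L^2}\,\PP(\omega^i(X_t)>K)^{1/4}\leq C_TK^{-1/2}\,.
$$
For $t\leq1$ and large $N$ we have $\E[\zeta^i_t\omega^i(X_t)]\leq C$ by the Cauchy--Schwarz inequality. Finally, $\limsup_NKq_N(K)\leq C/K$ by Proposition~\ref{prop:tails}. We average~\eqref{eq:one} over $i$, let $N\to\infty$, and then let $K\to\infty$. The result is
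\begin{equation}\label{eq:averaged}
\limsup_N\ \E\int_0^T\av_i\,\zeta^i_t\big(f^1(X_t)-\tilde f^i_t\big)\,dt\leq C+C\hat\kappa T\,.
\end{equation}

\n{\it Step 5. Identification of the limit.} This step follows Lacker~\cite{La}. The martingales $\zeta^i$ are orthogonal, so $\E\sup_{t\leq T}|\av_i\zeta^i_t-1|^2\leq C_T/N$. Hence the term with $f^1$ in~\eqref{eq:averaged} converges to $\lambda T$.

Let $\mu^N_t:=\av_i\zeta^i_t\delta_{X^i_t}$. For smooth $\varphi$, It\^o's formula gives
$$
\langle\varphi,\mu^N_t-\mu^N_0\rangle=\int_0^t\Big\langle\Tr(\nu D^2\varphi)+b_N\big(\cdot,m^N_r,\beta(r,\cdot,(\Lambda^N)^{[r]})\big)\cdot D\varphi,\ \mu^N_r\Big\rangle\,dr
$$
up to an average of orthogonal martingales, whose second moment is at most $C_{T,\varphi}/N$. So $\mu^N$ is tight in the space of continuous paths of finite measures. Let $(m,\Lambda,\mu)$ be a joint limit. By the continuity of $\beta$ and {\bf (H2)}, $\mu$ solves the linear Fokker--Planck equation with drift $b(x,m_t,\beta_t(x))$ and initial value $m_0$. This drift is bounded and continuous and $\nu$ is positive definite, so the solution is unique and $\mu=\mu^\beta$. The masses of $\mu^N_t$ are bounded in $L^2$, so the term with $\tilde f^i$ in~\eqref{eq:averaged} converges to $J_T(\beta)$. This proves~\eqref{eq:goal} for continuous $\beta$.

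\smallskip

\n{\it Step 6. Borel deviations.} Let $\beta$ be Borel, and let $\Theta$ be the image of $dt\otimes dx\otimes\PP$, $t\leq T$, under the map $(t,x,\Lambda)\mapsto(t,x,\Lambda^{[t]})$. There are continuous maps $\beta^k$ that converge to $\beta$ in $\Theta$--measure. After projection onto the convex set $\A$ they are deviations. Since $\mu^\beta_t$ is absolutely continuous for $t>0$,
$$
\E\int_0^T\!\!\int\Big(|b(x,m_t,\beta^k_t)-b(x,m_t,\beta_t)|^2+|f(x,m_t,\beta^k_t)-f(x,m_t,\beta_t)|\Big)\,d\mu^\beta_t\,dt\longrightarrow0\,.
$$
Girsanov's theorem and Pinsker's inequality then give $\E\|\mu^{\beta^k}_t-\mu^\beta_t\|_{TV}\to0$, uniformly for $t\leq T$. Thus $J_T(\beta^k)\to J_T(\beta)$, and~\eqref{eq:goal} holds for $\beta$.~~$\diamond$

\medskip

\n{\bf Proof of Corollary~\ref{cor:monotone}.} The function
$$
\mathcal R(x,a):=\Tr(\nu D^2\bar u)+b(x,a)\cdot D\bar u+f_0(x,a)+F(x,\bar m)-\bar\lambda
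$$
is nonnegative and vanishes only at $a=\bar a(x)$. Let $(m,\Lambda)$ be a limit point. Equation~\eqref{eq:kfp} with $\varphi=\bar u$ and stationarity give
$$
\lambda=\bar\lambda+\E\int_0^1\!\!\int\mathcal R\,d\Lambda_t\,dt+\E\langle F(\cdot,m_0)-F(\cdot,\bar m),m_0\rangle\,.
$$
For the deviation $\beta=\bar a(x)$, Proposition~\ref{prop:aronson} shows that $\mu^\beta_t\to\bar m$ in total variation, uniformly in the initial law. Hence
$$
\frac{J_T(\beta)}T\longrightarrow\bar\lambda+\E\langle F(\cdot,m_0)-F(\cdot,\bar m),\bar m\rangle\,.
$$
By monotonicity, $\E\int_0^1\!\int\mathcal R\,d\Lambda_t\,dt\leq\G$, and $\G=0$ by Theorem~\ref{thm:main}{\it (b)}. So $\Lambda_t$ is concentrated on the graph of $\bar a$ for almost every $t$, and $m_t=\mu^\beta_t\to\bar m$. Stationarity forces $m_t\equiv\bar m$, and then $\lambda=\bar\lambda$. We conclude with Theorem~\ref{thm:main}{\it (a)}.~~$\diamond$

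\medskip

\n{\bf Proof of Theorem~\ref{thm:example}.} In this proof $c$ and $C$ are absolute constants.

\smallskip

\n{\it Step 1. A conserved quantity.} Set
$$
\chi(x):=\frac{1+\cos^2x}2\,,\qquad z(m):=\frac{\langle\cos,m\rangle}{\langle\chi,m\rangle}\in[-1,1]\,,\qquad\psi_z(x):=\cos x-z\chi(x)\,.
$$
Then $\langle\psi_{z(m)},m\rangle=0$, and
$$
\psi_z'=-\sin x\,(1-z\cos x)\,,\qquad\qquad\psi_z''+\psi_z=-\frac32\,z\sin^2x\,.
$$
Fix a smooth odd function $\vartheta\colon\R\to[-3/4,3/4]$ with $\vartheta(z)=z$ for $|z|\leq1/2$ and $\vartheta(z)<z$ for $z>1/2$. Writing $z=z(m)$ and $\vartheta=\vartheta(z)$, define
$$
B(x,m):=-\frac{3\vartheta\sin x}{2(1-\vartheta\cos x)}\,,\qquad\qquad e(x,m):=\frac{\psi_z'(x)}{\langle\chi,m\rangle}\,.
$$
The two formulas for the derivatives of $\psi_z$ give
\begin{equation}\label{eq:eigen}
\psi_z''+B\psi_z'+\psi_z=\frac{3(\vartheta-z)\sin^2x}{2(1-\vartheta\cos x)}\,.
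\end{equation}

For $x\in\T^N$ let $Z(x):=z(m_x)$. Direct differentiation yields
$$
D_iZ=\frac{e(x^i,m_x)}N\,,\qquad\qquad D_i^2Z=\frac{\psi_Z''(x^i)}{N\langle\chi,m_x\rangle}-\frac{2\chi'(x^i)\,e(x^i,m_x)}{N^2\langle\chi,m_x\rangle}\,.
$$
Let $\LL=\sum_i(D_i^2+B(x^i,m_x)D_i)$. By~\eqref{eq:eigen}, every smooth function $g$ satisfies
\begin{equation}\label{eq:slow}
N\LL g(Z)=Nk(m_x)\,(\vartheta(Z)-Z)\,g'(Z)+\mathcal Kg(m_x)\,,
\end{equation}
where
\begin{gather*}
k(m):=\frac3{2\langle\chi,m\rangle}\Big\langle\frac{\sin^2}{1-\vartheta\cos},m\Big\rangle\geq0\,,\qquad
\gamma(m):=-\frac{2\langle\chi'e,m\rangle}{\langle\chi,m\rangle}\,,\\
\mathcal Kg(m):=\langle e^2,m\rangle\,g''(z)+\gamma(m)\,g'(z)\,.
\end{gather*}
The coefficients of $\mathcal K$ are bounded and continuous, and they do not depend on $N$.

\smallskip

\n{\it Step 2. The game and its equilibrium.} Fix a smooth odd function $\Phi_0$ with $0<\Phi_0'\leq1$ on $(-1/2,1/2)$ and $\Phi_0'=0$ elsewhere. Put
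$$
r:=\max\{1,\sqrt\rho\}\,,\qquad\Phi(z):=r^{-2}\Phi_0(rz)\,,\qquad\alpha(x,m):=\Phi'(z)\,e(x,m)\,.
$$
Then $|\alpha|\leq3$ and $|B|\leq9/2$. Define
\begin{equation}\label{eq:data}
b:=B(x,m)+\alpha(x,m)-a\,,\qquad f:=\frac{a^2}2-\frac{\alpha(x,m)^2}2+\rho\,\Phi(z)-\mathcal K\Phi(m)\,.
\end{equation}
These are smooth functions of $x$, of $a$ and of the moments $\langle\cos^j,m\rangle$, $1\leq j\leq4$. They are bounded independently of $\rho$, because $\rho\Phi$, $\Phi'$ and $\Phi''$ are.

We claim that the feedback $\alpha$ and the functions $v^i:=N\Phi(Z)$ solve~\eqref{eq:nash} with $\ell=\rho/N$ and $\lambda_N=0$. First, $D_iv^i=\alpha(x^i,m_x)\in\A$, and $a\mapsto-ap+a^2/2$ is minimal at $a=p$. This is the second line of~\eqref{eq:nash}. Next, under the feedback $\alpha$ the drift is $B$, so the generator is the operator $\LL$ of step~1. Since $(\vartheta(z)-z)\Phi'(z)\equiv0$, formula~\eqref{eq:slow} gives
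$$
\ell v^i-\LL v^i=\rho\,\Phi(Z)-\mathcal K\Phi(m_x)=f^i\,,
$$
which is the first line.

\smallskip

\n{\it Step 3. The limit points.} By Theorem~\ref{thm:main}{\it (a)}, a limit point is a stationary flow. The feedback is continuous, so $\Lambda_t$ is concentrated on the graph of $\alpha(\cdot,m_t)$ and $m$ solves the Fokker--Planck equation with drift $B$. By~\eqref{eq:eigen}, $z_t:=z(m_t)$ satisfies
$$
\dot z_t=k(m_t)\,(\vartheta(z_t)-z_t)\,.
$$
For $t>0$ the measure $m_t$ has a density, so $k(m_t)>0$. Thus $|z_t|$ is nonincreasing, and it decreases strictly while it exceeds $1/2$. By stationarity, $z_t$ is equal to a random constant $\xi\in[-1/2,1/2]$. The drift is then $\partial_x\log\mathfrak m_\xi$, so $m_t\to\mathfrak m_\xi$. Using stationarity again, we get $m_t=\mathfrak m_\xi$ for all $t$.

\smallskip

\n{\it Step 4. The law of $\xi$.} For $z_0\in\R$ and $\delta>0$ choose $g$ with
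$$
g'(z)=\delta\Big(\tanh\frac{z-z_0}\delta-2z\Big)\,.
$$
Then $(\vartheta(z)-z)g'(z)\geq0$ everywhere, and $|g'|\leq3\delta$ on $[-1,1]$. By~\eqref{eq:slow} and~\eqref{eq:occupation}, $\int\mathcal Kg(m_x)\,d\Pi_N\leq6N\ell\delta$. We pass to the limit and use $\langle e^2,\mathfrak m_\xi\rangle\geq c$ to find
$$
\PP(|\xi-z_0|\leq\delta)\leq C(1+\rho)\,\delta\,.
$$
Hence $\xi$ has a density bounded by $C(1+\rho)$. If $\rho\leq1$, then $\Phi=\Phi_0$, and this bound implies $\E\,\Phi'(\xi)^2\geq c$.

If $\rho>1$, take instead $g(z)=g_0(rz)$, where $g_0$ is smooth, supported in $[-1/4,1/4]$, and satisfies $0\leq g_0\leq g_0(0)=1$. Since $Z(x_N)=0$, formulas~\eqref{eq:slow} and~\eqref{eq:occupation} give in the limit
$$
\rho\,\big(1-\E g(\xi)\big)=-\E\,\mathcal Kg(\mathfrak m_\xi)\leq Cr^2\,\PP(|r\xi|\leq1/4)\,.
$$
Here $r^2=\rho$ and $\E g(\xi)\leq\PP(|r\xi|\leq1/4)$, so $\PP(|r\xi|\leq1/4)\geq c$. On this event $\Phi'(\xi)\geq c/r$. In both cases we have shown that
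\begin{equation}\label{eq:slope}
\E\,\Phi'(\xi)^2\geq\frac c{1+\rho}\,.
\end{equation}

\n{\it Step 5. The gap.} By~\eqref{eq:data}, the cost of the limit flow is $\lambda=\E[\rho\Phi(\xi)-\mathcal K\Phi(\mathfrak m_\xi)]$. For the deviation $\beta\equiv0$ we therefore have
$$
\lambda T-J_T(\beta)=\frac12\,\E\int_0^T\!\!\int\Phi'(\xi)^2\,e(x,\mathfrak m_\xi)^2\,d\mu^\beta_t(x)\,dt\,.
$$
For $t\geq1$ the density of $\mu^\beta_t$ is at least $c$, by Proposition~\ref{prop:aronson}. Also $|e(x,\mathfrak m_\xi)|\geq|\sin x|/2$. Now~\eqref{eq:lower} follows from~\eqref{eq:slope}, and {\it (a)} is proved.

\smallskip

\n{\it Step 6. Proof of (b).} Let
$$
U(x,m):=\frac32\log(1-\vartheta\cos x)-\frac{\Phi'(z)\,\psi_z(x)}{\langle\chi,m\rangle}\,,\qquad v^i:=N\Phi(Z)+U(x^i,m_x)\,.
$$
The function $U$ is smooth in $x$, $\langle\cos,m\rangle$ and $\langle\chi,m\rangle$, and $U_x=-B-\alpha$. Hence
$$
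D_iv^i=-B(x^i,m_x)+\frac1N\,U_1(x^i,m_x)\,,
$$
where $U_1$ collects the derivatives through the two moments. It is smooth and independent of $N$. It is bounded independently of $\rho$, because it involves only $\Phi'$ and $\Phi''$. For large $N$ we have $D_iv^i\in\A$, and we take $D_iv^i$ as the feedback of player $i$. The drift is now $B-U_1/N$. For the corresponding generator $\LL$, formula~\eqref{eq:slow} holds with $\gamma$ replaced by $\gamma-\langle U_1e,m\rangle$; we keep the name $\mathcal K$.

Define the coupling by
$$
F_N(x^i,m_x):=\ell v^i-\LL v^i-\frac12|D_iv^i|^2\,,
$$
so that~\eqref{eq:nash} holds with $\lambda_N=0$. By~\eqref{eq:slow} and the chain rule, the right side is a polynomial in $1/N$ whose coefficients are smooth functions on $\T\times\prob$, evaluated at $(x^i,m_x)$. This polynomial defines $F_N$ everywhere. Its constant term is
$$
F=\rho\Phi-\mathcal K\Phi-U_{xx}-BU_x-\frac{B^2}2-\sum_{\varphi\in\{\cos,\chi\}}\frac{\partial U}{\partial\langle\varphi,m\rangle}\,\langle\varphi''+B\varphi',m\rangle\,,
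$$
which is bounded independently of $\rho$.

The limiting drift is again $B$, so steps~3 and~4 apply, now with limiting feedback $-B=U_x+\alpha$. At $m=\mathfrak m_\xi$ the last sum in $F$ vanishes, and
$$
\frac{a^2}2+F=\frac{(a-U_x)^2}2-\frac{\alpha^2}2+\rho\Phi-\mathcal K\Phi-\big(U_{xx}-aU_x\big)\,.
$$
The last bracket is the generator of the controlled state applied to $U(\cdot,\mathfrak m_\xi)$, so it does not contribute to long--time averages. Step~5 with the deviation $\beta=U_x(x,m_t)$ thus gives~\eqref{eq:lower}.

Finally, let $N\ell_N\to\rho$. In {\it (a)} we replace $\rho\Phi$ by $N\ell_N\Phi$ in~\eqref{eq:data}. In {\it (b)} we use $\ell=\ell_N$ in the definition of $F_N$. Nothing else changes.~~$\diamond$

\section{Extensions and open problems}\label{sec:conclusion}

\subsection{Games with a long finite horizon}

Consider the undiscounted game on $[0,T_N]$ with zero terminal cost. A symmetric Markov equilibrium is now a feedback $\alpha(t,x^i,m_x)$ for which~\eqref{eq:nash} holds with $-\partial_tv^i$ in place of $\lambda_N+\ell v^i$, with $v^i\in W^{1,2}_p$ for all $p<\infty$ and $v^i(T_N,\cdot)=0$. After time $T_N$ we let all players use one fixed action. We start the game from $\Pi^0_N$, and define $(m^N,\Lambda^N)$ from the process shifted by an independent time $\tau_N$, uniformly distributed on $[0,T_N]$.

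\begin{thm}\label{thm:horizon}
Assume {\bf (H1)}--{\bf (H2)} and $T_N\to\infty$, and set $\kappa:=\limsup_NT_N/N$. The laws of $(m^N,\Lambda^N)$ are tight. Every limit point is a stationary flow with $\G\leq C\sqrt\kappa$, and with $\G\leq C\kappa$ under {\bf (H3)}. In particular, it is a weak ergodic equilibrium if $T_N=o(N)$.
\end{thm}

\n{\bf Proof.} Extend $v^i$ by zero for $t>T_N$ and set $\ell:=1/T_N$. Let $\Pi$ be the law of the pair (time, state) at an independent exponential time with mean $T_N$. Then~\eqref{eq:occupation} holds for the generator $\partial_t+\LL$. We also have $|\ell v^i|\leq M$ and $|(\partial_t+\LL)v^i|\leq M$. The proofs of~\eqref{eq:local}, of Proposition~\ref{prop:tails} and of~\eqref{eq:omega} use only these facts, symmetry and Lemma~\ref{lem:forget}. They remain valid when the lemma is applied conditionally on the starting time.

The law of the pair (time, state) at time $\tau_N+t$ is at most $e^{1+t/T_N}\Pi$. It differs from the law at time $\tau_N$ by at most $2t/T_N$ in total variation. The second fact gives the stationarity of the limit points, as in step~1 of the proof of Theorem~\ref{thm:main}. The first replaces the bound on $\Pi P_t$ in steps~3 and~4. Before the horizon, inequality~\eqref{eq:drift} holds with $\partial_t+\LL$ on the left and without the term $\ell w^i$. After the horizon it holds up to an error $2M$, and a window of length $T$ reaches the horizon with probability $T/T_N\to0$. Steps~5 and~6 are unchanged.~~$\diamond$

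\subsection{Comparison with previous works}\label{sec:compare}

The idea of averaging the Girsanov densities of all the possible deviators is due to Lacker~\cite{La}. The available bound on the variance of this average over a horizon $T$ is $e^{CT}/N$, which is useless when $T$ is much larger than $\log N$. We use the averaging only on windows of fixed length. Proposition~\ref{prop:tails} and Lemma~\ref{lem:forget} control what happens after the window, and this is what allows us to reach all time scales $o(N)$.

The energy estimate in step~2 of the proof of Theorem~\ref{thm:main} is a continuous--time form of the principle that few players can be pivotal~\cite{FLP,ANS}. The product of the discount rate and the population size also appears in repeated games. Sugaya and Wolitzky~\cite{SW} show that play is nearly myopic when the information per player carried by the monitoring structure is much smaller than the discount rate. In our games all states are observed, so the information per player is of order one, and with memory strategies a folk theorem does hold~\cite{CR}. Lemma~\ref{lem:forget} limits how much of this information a symmetric Markov profile can retain.

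In~\cite{Pr} the coupling through invariant measures makes $v^j$ a function of $x^j$ alone. The term $D_iv^j$ is absent, and no threshold appears. In~\cite{Re} the long--time and large--population limits of a linear--quadratic Nash system commute under strong displacement monotonicity. Theorem~\ref{thm:example} shows that smoothness and nondegenerate noise are not enough for the ergodic Nash system to have a mean field limit, even in the weak sense. It thus answers the general form of the Markovian question in~\cite{CR} negatively.

\subsection{Questions not settled here}

Theorem~\ref{thm:example} makes no claim about monotone couplings, such as those of~\cite{CR}. For them our results give convergence only under the condition $\kappa=0$. The example with data independent of $N$ has an interaction in the drift, while in the separated example the coupling depends on $N$ through a term of order $1/N$. We do not know an example on the torus that is both separated and independent of $N$. The lower bound $c/(1+\rho)$ is uniform for data bounded in the supremum norm, and a fixed smooth game may have a smaller gap as $\rho\to\infty$.

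Finally, Lemma~\ref{lem:forget} uses both symmetry and the boundedness of the drifts. We do not treat asymmetric Markov equilibria or unbounded controls, and in particular we do not cover the linear--quadratic costs of~\cite{Pr}.

\end{document}
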